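# 単純決定性言語における出現確率と例を用いない学習可能性

Claude

*Autonomous unpublished manuscript*

**あらまし**　単純決定性言語の従来の学習では，生成規則の出現確率は例を補う情報であった．本稿では逆に，学習者が例を一つも受け取らず，自ら指定した事象の確率の大小のみを知る設定を考える．事象の判定に所属性質問を用いてよいならば，任意の分布のもとで，単純決定性文法を仮説とする多項式時間学習が可能であることを示す．

# Occurring probabilities of simple deterministic languages and learnability without examples

**Abstract**　Tajima and Kotani studied how a learner of simple deterministic languages can do without information on occurring probabilities when it has random examples. In this paper, we keep the probabilities and remove the examples. The learner may ask membership queries, and may ask whether an event is frequent or rare, where the event is defined by a program that can itself ask membership queries. We show that a deterministic learner then finds an accurate simple deterministic grammar in polynomial time under every distribution. Consequently, these grammars can be learned replicably, from one randomized bit per example. If events cannot use membership queries, then superpolynomial cost is necessary, even under a continuous occurrence distribution.

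## 1 Introduction

Tajima, Tomita, Wakatsuki and Terada [12] learned simple deterministic grammars from membership queries and random examples, given the size of the target and the occurring probability of its rarest rule. Tajima and Kotani [11] replaced the latter number by a restriction on the distribution, called continuous occurrence, and Tajima and Kikui [10] studied another special distribution. Ishizaka's earlier algorithm [6] needs no such restriction, but its hypotheses are general context-free grammars.

In all of these works, nonterminals are cut out of words supplied by the teacher, and probabilities serve only to decide how many words to draw. In this paper, we ask whether probabilities alone are enough. Since the learner cannot name the rules of the target, we let it name events such as "some sub-word of the example can stand between $x$ and $z$". It is told only whether the event is frequent or rare. This is a statistical query in the sense of Kearns [8], except that its predicate may use membership queries.

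We show that these answers and membership queries suffice for polynomial time learning with simple deterministic hypotheses (Theorem 12). The distribution is arbitrary, and the learner knows neither the size of the target nor any bound on its rule probabilities. When the answers are estimated from examples, two independent runs can be made to output the identical grammar, and each example need reveal only one noisy bit (Corollary 13). We also show that ordinary statistical queries do not suffice, and that there is no general conversion of example-based learners to this setting (Theorem 14).

## 2 Preliminaries

The empty word is $\lambda$. A *sub-word* is a contiguous, possibly empty, part of a word. We write $c_{\le i}$ for the first $i$ letters of $c$, and $c_{>i}$ for the rest. A *$k$-shortening* of $z$ is a word obtained by deleting at least one letter of $z$, where the deleted positions form at most $k$ intervals. Words are ordered by length, and lexicographically within each length. This order is compatible with concatenation.

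A *simple deterministic grammar* (SDG) [9] is a context-free grammar $G=(N,\Sigma,P,S)$ with rules $A\to a\beta$, where $a\in\Sigma$, $\beta\in N^*$ and $|\beta|\le2$, and with at most one rule for each pair $(A,a)$. Its language is a *simple deterministic language* (SDL).

The target is $L=L(G_t)$, where $G_t=(N_t,\Sigma,P_t,S_t)$. For empty $L$, our algorithm immediately returns a grammar without rules. We therefore assume that every nonterminal occurs in the derivation of some word, so that $|N_t|\le|P_t|$.

For $\beta\in N_t^*$, let $L(\beta)$ be the set of words derived from $\beta$. It is prefix-free. If $x$ is a prefix of a word of $L$, there is a unique $\mathrm{st}(x)\in N_t^*$ with a leftmost derivation $S_t\overset*\Rightarrow x\,\mathrm{st}(x)$. Then $xv\in L$ iff $v\in L(\mathrm{st}(x))$.

Throughout, $w$ is a random word with an unknown distribution $D$. The *error* of a hypothesis $G_h$ is $\Pr[w\in L(G_h)\Delta L]$. PAC learning [13] requires error at most $\varepsilon$ with probability at least $1-\delta$. A *membership query* tells whether a chosen word is in $L$. The *occurring probability* of a rule is the probability that $w$ is in $L$ and its derivation uses the rule.

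For languages $X$ and $X'$, let
$$\mathrm{dist}(X,X')=\Pr[\text{some sub-word of }w\text{ is in }X\Delta X'].$$
This satisfies the triangle inequality, and
$$\mathrm{dist}(X_1X_2,X_1'X_2')\le \mathrm{dist}(X_1,X_1')+\mathrm{dist}(X_2,X_2').\tag{1}$$

## 3 The known SDL learning algorithms

We quote two results for comparison. Our proofs do not use them.

**Theorem 1 (Ishizaka [6])**　An SDL can be identified from membership queries and equivalence queries on context-free grammars. The time is polynomial in the size of the target and the length of the longest counterexample. □

**Theorem 2 (Tajima et al. [12])**　An SDG for $L$ can be found in polynomial time from membership queries and a *representative sample*, that is, a finite subset of $L$ whose derivations use all rules of $G_t$. □

Random examples contain a representative sample once the rarest rule has appeared. The continuous occurrence condition [11] requires that every occurring probability $d$ other than the minimum be accompanied by one in $(d/2,d)$.

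From this line of work we take Ishizaka's way of describing a nonterminal by a context.

**Definition 3**　For words $p$ and $z$, let $M(p,z)$ be the set of words $u$ such that $puz\in L$ and $pu'z\notin L$ for every proper prefix $u'$ of $u$. □

Membership in $M(p,z)$ is decided by $|u|+1$ queries. We have $M(\lambda,\lambda)=L$, and
$$M(p,z)=\bigcup_{a\in\Sigma}a\,M(pa,z)\qquad\text{if }pz\notin L.\tag{2}$$

**Lemma 4**　Let $\mathrm{st}(p)=A\beta$, and suppose that no proper suffix of $z$ is in $L(\beta)$. Then $M(p,z)=L(A)M(py,z)$ for every $y\in L(A)$. If also $z\in L(\beta)$, then $M(p,z)=L(A)$.

**Proof :** If $uz=s_1s_2$ with $s_1\in L(A)$ and $s_2\in L(\beta)$, then $|s_2|\ge|z|$, so $s_1$ is a prefix of $u$. Hence $\{u\mid puz\in L\}=L(A)\{u\mid pyuz\in L\}$. As $L(A)$ is prefix-free, taking prefix-minimal words gives the first claim. If $z\in L(\beta)$, then $M(py,z)=\{\lambda\}$. □

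## 4 A setting without examples

**Definition 5**　An *occurrence query* consists of a threshold $0<\theta\le1$ and a *test* $T$. The test is a deterministic program which reads a word, may ask membership queries, and returns 0 or 1. The teacher replies with one of the following.

- *Frequent*, which is allowed only if $\Pr[T(w)=1]\ge\theta/2$.
- *Rare*, which is allowed only if $\Pr[T(w)=1]<\theta$.

The learner sees nothing but the reply. Its *cost* is the maximum of its running time, the running times of its tests, and the values $1/\theta$. □

There are two difficulties. First, the learner must make its own positive words, although every single word may have exponentially small probability. Second, most contexts do not describe nonterminals, and following them may produce exponentially many candidates.

Until Theorem 12, the learner is given $n\ge|P_t|$ and $\ell\ge1$, and $|w|\le\ell$ always holds.

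### 4.1 Making a word from probabilities

We rewrite the unseen word $w$, step by step, into a patchwork of a few known words. Once there are few enough pieces, the learner can enumerate the possibilities.

**Lemma 6**　Suppose that, with probability at least $\theta$, some sub-word $u$ of $w$ satisfies $xuz\in L$. A procedure $\mathrm{Find}(x,z,\theta)$ returns a word $u$ with $|u|\le\ell$ and $xuz\in L$, at cost polynomial in $n,\ell,|\Sigma|,|xz|$ and $1/\theta$.

**Proof :** For $0\le m\le\ell$, let $E_m$ be the event that such a sub-word of length $m$ exists. Some $E_m$ is reported frequent at threshold $\theta/(\ell+1)$. Fix this $m$, so that $\Pr[E_m]\ge\theta/(2\ell+2)$. Put
$$J=L\cap x\Sigma^mz,\qquad r=|xz|+m,\qquad \theta'=\frac{\theta}{(2\ell+2)nr^2}.$$

We maintain a program $g:E_m\to J$ and a set $F\subseteq\Sigma^r$. Initially $g(w)=xuz$ for the leftmost suitable $u$, and $F=\{a^r\mid a\in\Sigma\}$. The *$F$-weight* of $v\in\Sigma^r$ is the least number of cuts that divide $v$ into intervals, on each of which $v$ coincides with a member of $F$ at the same positions. It is less than $r$, and is computed by dynamic programming.

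In each round, list the words of $F$-weight at most 6. There are at most $(r|F|)^7$ of them. If one belongs to $J$, return its middle part. Otherwise, for every listed word $t$ and every interval $I$, ask about the following event at threshold $\theta'$:

> $w\in E_m$, and overwriting $g(w)$ by $t$ on the positions $I$ gives a word of $J$ whose $(F\cup\{t\})$-weight is less than the $F$-weight of $g(w)$.

Take a pair $(t,I)$ reported frequent. Extend $g$ by performing this overwriting whenever the event holds, and add $t$ to $F$.

We show that such a pair exists. For each value $v$ of $g$, fix an optimal set of cuts. There are at least 7 cuts. In the derivation tree of $v$, choose a node with at least 3 cuts strictly inside its interval, and with no child having this property. It has at most 6 cuts inside: two within each nonterminal child, and two between children.

Some label $A$ and interval $I$ are chosen together with probability at least $\theta'$. Let $v_0$ be one word with this choice. Obtain $t$ from the part of $v_0$ on $I$ by continuing its first and last pieces outwards along their members of $F$. Then $t$ is listed.

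For every $v$ with the choice $(A,I)$, overwriting by $t$ replaces one word of $L(A)$ by another. The result is in $J$, since $v$ and $v_0$ both lie in $x\Sigma^mz$. At least 3 cuts disappear and at most 2 are added. Thus $(t,I)$ must be reported frequent.

Count the weight as zero outside $E_m$. The weight of $g(w)$ never increases, and its expectation falls by at least $\theta'/2$ in each round. So $g$ is extended at most $2r/\theta'$ times. It is evaluated in polynomial time by replaying the extensions in order. □

This proof does not use determinism. It applies equally to any context-free grammar in Chomsky normal form.

### 4.2 Canonical completions

For a finite $Q\subseteq L$, let $P_Q$ be the set of rules used in deriving $Q$. For $A$ occurring in $P_Q$, let $\mu(A)$ be the least word derived from $A$ by these rules. Extend $\mu$ to sequences by concatenation. Since the order is compatible with concatenation,
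$$\mu(A)=a\,\mu(\beta)\quad\text{for some rule }A\to a\beta\text{ in }P_Q.\tag{3}$$
The learner knows neither $P_Q$ nor $\mu$.

**Lemma 7**　Given $Q$ and $xv\in L$, a polynomial time procedure $\mathrm{Complete}(Q,x,v)$ uses membership queries to find $c$ with $xc\in L$ and $|c|\le|v|$, such that

- (i) $xc'\notin L$ for every 3-shortening $c'$ of $c$, and
- (ii) if the derivation of $xc$ uses only $P_Q$, then $c=\mu(\mathrm{st}(x))$.

**Proof :** Start with $U=\{\lambda\}$ and perform $n$ rounds. In a round, consider all pairs of a prefix $p$ and a suffix $z$ of a word in $Q$. Simultaneously for these pairs, add to $U$ the least word of $M(p,z)\cap\Sigma UU$, if it exists and is no longer than the longest word of $Q$.

Each $A$ occurring in $P_Q$ has $L(A)=M(p,z)$ for one of these pairs. Indeed, take an occurrence with $\mathrm{st}(p)=A\beta$, let $z$ be the shortest suffix of that word in $L(\beta)$, and apply Lemma 4. Also, $\mu(A)$ is no longer than that word. By (3) and induction in order of $|\mu(A)|$, the final $U$ contains a word $u_A\in L(A)$ with $u_A\le\mu(A)$.

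Put $c^{(|v|)}=\lambda$. For $i=|v|-1,\dots,0$, let $c^{(i)}$ be the least word $s$ with $xv_{\le i}s\in L$ among the following candidates:

- the $(i+1)$-st letter of $v$ followed by $c^{(i+1)}$, which always qualifies;
- the words $uc^{(j)}$ with $u\in U$ and $j>i$.

Starting from $c^{(0)}$, pass to a 3-shortening that still completes $x$, as long as one exists. The result $c$ satisfies (i) and $|c|\le|v|$.

Suppose that $xc$ uses only $P_Q$, and let $\mathrm{st}(x)=A_1\cdots A_k$. Then $c\ge\mu(A_1\cdots A_k)$. Conversely, backward induction over the factorization of $v$ in $L(A_1)\cdots L(A_k)$ gives
$$c\le c^{(0)}\le u_{A_1}\cdots u_{A_k}\le\mu(A_1\cdots A_k).\qquad\square$$

### 4.3 Detecting a wrong boundary

The right part $z$ of a context may begin inside the nonterminal that we wish to describe. The next notions let evidence of this mistake be transferred from one context to another.

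**Definition 8**　A word $v$ is a *$k$-bypass* of $(x,z)$ if $xvz'\in L$ for some $k$-shortening $z'$ of $z$, while $xv'z\notin L$ for every proper prefix $v'$ of $v$.

A word $v$ *exposes* $(A,y)\in N_t\times\Sigma^*$ if $vy'\in L(A)$ for some 2-shortening $y'$ of $y$, while $v'y\notin L(A)$ for every proper prefix $v'$ of $v$. □

**Lemma 9**　Let $\mathrm{st}(x)=A\beta$ and $z=yz_0$, where $z_0\in L(\beta)$ and no 3-shortening of $z_0$ is in $L(\beta)$.

- (a) If $y=\lambda$, then $(x,z)$ has no 2-bypass.
- (b) If $v$ exposes $(A,y)$, then a prefix of $v$ is a 2-bypass of $(x,z)$.
- (c) If $v$ is a 1-bypass of $(x,z)$, then a prefix of $v$ exposes $(A,y)$.

**Proof :** (a) A 2-bypass $v$, with shortening $z'$, has no proper prefix in $L(A)$. So the $L(\beta)$-part of $vz'$ is a suffix of $z'$. It is then a 3-shortening of $z_0$, a contradiction.

(b) We have $xvy'z_0\in L$. Hence $v$ is a 2-bypass unless a proper prefix $v'$ satisfies $xv'z\in L$. Take the shortest such $v'$. It is a proper prefix of $vy'\in L(A)$, so it has no prefix in $L(A)$. Moreover, no proper suffix of $z_0$ is in $L(\beta)$. Thus the $L(A)$-part of $v'yz_0$ is $v'y''$ for a prefix $y''$ of $y$. Since $v$ exposes $(A,y)$, we have $y''\ne y$. Now $xv'y''z_0\in L$ shows that $v'$ is a 2-bypass.

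(c) By (a), $y\ne\lambda$. No proper prefix $v'$ of $v$ has $v'y\in L(A)$. Let $z'$ be the shortening, and write $vz'=s_1s_2$ with $s_1\in L(A)$ and $s_2\in L(\beta)$. If $s_1$ is a prefix of $v$, then it exposes $(A,y)$ with $y'=\lambda$.

Otherwise $s_1=vs$ and $z'=ss_2$. Write also $z'=y_1z_1$, where $y_1$ and $z_1$ are what remains of $y$ and $z_0$.

- If $|s_2|\le|z_1|$, then $s_2$ is $z_0$ or a 2-shortening of it. This forces $s_2=z_1=z_0$, and $s=y_1$ is a 1-shortening of $y$.
- If $|s_2|>|z_1|$, then $s$ is a proper prefix of $y_1$, and hence a 2-shortening of $y$.

In both cases $v$ exposes $(A,y)$. □

### 4.4 The learning algorithm

Let
$$b=2n^4\ell^2,\qquad \eta=\frac{\varepsilon}{2b^2\ell|\Sigma|},$$
and let $W(Q)$ consist of $\lambda$ and all sub-words of words in $Q$. We use two more kinds of occurrence queries.

- Two languages *agree* if the event defining their distance is reported rare at threshold $\eta$.
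- A pair $(x,z)$ is *cleared* if the following event is reported rare at threshold $\eta/4$: for some $f\in W(Q)$ and some sub-word $u$ of $w$, the word $fu$ is a 2-bypass of $(x,z)$.

The algorithm is given in Fig. 1. It closes a list of nonterminals under successors, as Angluin's algorithm [1] does for states. It splits each right-hand side at the earliest acceptable point, an approximate counterpart of the prime decomposition of Bastien et al. [2].

```
Algorithm A
INPUT  : ε, n, ℓ;
OUTPUT : a hypothesis SDG G_h;
begin
  Q := ∅;
  repeat                               (one pass is called a phase)
    N := the list containing only (λ,λ);  P := ∅;  R := ∅;
    for each (p,z) in N, including those appended later,
        and each a ∈ Σ do
 1:   if "pauz ∈ L for some sub-word u of w" is rare at η
        then skip this letter a;
 2:   u := Find(pa, z, η/2);  c := Complete(Q, pa, uz);
      add pac to R;                    (write q_i for pa c_{≤i})
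 3:   e := the least i, 0 ≤ i ≤ |c|, with q_i z ∈ L;
      if there is none then abort the phase;
      i := 0;  γ := λ;
      while i < e do
 4:     seek the least j, i < j < e, such that
          (q_i, c_{>j}) is cleared, and
          M(q_i,z) agrees with M(q_i,c_{>j}) M(q_j,z);
        if j exists then { K := (q_i, c_{>j});  i := j }
                    else { K := (q_i, z);       i := e };
 5:     if M(K) agrees with M(K') for some K' in N
          then append K' to γ
        else if |N| = b then abort the phase
        else append K to N and to γ;
      add the rule (p,z) → aγ to P;
    if the phase was not aborted then
      output (N, Σ, P, (λ,λ)) in SDG form and terminate;
    Q := Q ∪ R;
  forever
end.
```

Figure 1: The SDL learning algorithm via occurrence queries

The rules of $P$ may be long. To obtain SDG form, introduce a symbol $[\gamma]$ for the start symbol and for every nonempty suffix $\gamma$ of the nonterminal part of a rule. For a symbol $[K\gamma]$ and a rule $K\to a\beta$, use $[K\gamma]\to a[\beta][\gamma]$, omitting empty brackets. This preserves the language and determinism, and takes polynomial time.

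We first bound the error, and then the number of phases.

**Lemma 10**　A phase records at most $b|\Sigma|$ words in $R$, each of length at most $b(b\ell+1)$. If the phase is not aborted, its output has error at most $\varepsilon$.

**Proof :** Line 2 gives $|c|\le\ell+|z|$. So the $k$-th pair of $N$ has $|z|\le(k-1)\ell$, and always $|c|\le b\ell$. It follows that the $k$-th pair has $|p|\le(k-1)(b\ell+1)$. This proves the first claim.

Every $(p,z)\in N$ has $pz\notin L$. For the three ways in which a pair arises, this follows from $\lambda\notin L$, from Lemma 7(i), and from the minimality of $e$. Thus (2) applies.

For a rule $(p,z)\to aK_1\cdots K_s$, lines 4 and 5 and inequality (1) give
$$\mathrm{dist}\bigl(M(pa,z),\,M(K_1)\cdots M(K_s)\bigr)\le2s\eta\le2b\ell\eta.$$
This includes $s=0$, when $M(pa,z)=\{\lambda\}$. If line 1 skips $a$, then $\mathrm{dist}(M(pa,z),\emptyset)<\eta$.

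Hence, except with probability $b|\Sigma|\cdot2b\ell\eta=\varepsilon$, no sub-word of $w$ lies in any of these symmetric differences. For such $w$, induction on length using (2) shows that a sub-word of $w$ is derived from $K\in N$ iff it belongs to $M(K)$. Apply this to $w$ and $K=(\lambda,\lambda)$. □

**Lemma 11**　Algorithm A terminates within $(n+1)(b+1)$ phases.

**Proof :** Fix a phase. Among the intervals $(\tau,\tau+\ell]$ with $\tau=0,\ell,\dots,n\ell$, one contains none of the numbers $|\mu(A)|$. Take the least such $\tau$. Let $Y$ consist of $\lambda$ and the sub-words of those $\mu(A)$ whose length is at most $\tau$. We call the elements of $N_t\times Y$ *types*. They depend only on $P_Q$, and their number is at most $n(n^3\ell^2+1)\le b$.

A type is *exposed by $Q$* if, with probability at least $\eta/4$, it is exposed by some $fu$ with $f\in W(Q)$ and $u$ a sub-word of $w$. This property persists when $Q$ grows. Note that a prefix of such a word $fu$ has the same form.

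Let $Q'=Q\cup R$ at the end of the phase. We claim that if the phase is aborted, then either $P_{Q'}\ne P_Q$, or some type is exposed by $Q'$ but not by $Q$. The first happens at most $n$ times, and the second at most $b$ times for each value of $P_Q$. So the claim implies the lemma.

Suppose that neither happens. By Lemma 7(ii) and (3), every $c$ computed in the phase satisfies
$$c_{>i}=\mu(\mathrm{st}(q_i))\qquad(0\le i\le|c|).\tag{4}$$

Call $(p,z)$ *anchored* if $p=xf$ for words $x,f$ with the following properties.

- **(A1)** $\mathrm{st}(x)=A_0\beta_0$ and $z=yz_0$, where $z_0=\mu(\beta_0)$ has no 3-shortening in $L(\beta_0)$, and $(A_0,y)$ is a type not exposed by $Q'$.
- **(A2)** $xf'z\notin L$ for every prefix $f'$ of $f$.

The pair $(\lambda,\lambda)$ is anchored, since no word exposes $(S_t,\lambda)$.

Suppose that $x,z$ satisfy (A1), that $g\in W(Q')$, and that $xg'z\notin L$ for all proper prefixes $g'$ of $g$. If $u$ is a 1-bypass of $(xg,z)$, then $gu$ is a 1-bypass of $(x,z)$. Lemma 9(c) therefore gives
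$$\Pr[\text{some sub-word of }w\text{ is a 1-bypass of }(xg,z)]<\eta/4.\tag{5}$$
Since $\lambda$ is a sub-word of every $w$, it follows that
$$xgz'\notin L\quad\text{for every 1-shortening }z'\text{ of }z.\tag{6}$$

Consider the processing of an anchored pair $(p,z)$ and a letter $a$ which is not skipped. Put $f_i=fac_{\le i}$. Then $q_i=xf_i$, and $f_i\in W(Q')$ because $pac\in R$.

*Step 1: line 3 does not abort.* If it did, then $z\ne\lambda$, since $pac\in L$. Then (6), with $g=fac$ and $z'=\lambda$, would contradict $pac\in L$. Thus $e$ exists, and (5) and (6) hold for every prefix $g$ of $f_e$.

*Step 2: for $i<e$, the leading nonterminal at $q_i$ has a short word.* Suppose that a prefix $g$ of $f_i$ is in $L(A_0)$. Then $xgz_0\in L$. For $y=\lambda$ this contradicts (A2) or the minimality of $e$, and for $y\ne\lambda$ it contradicts (6). Hence
$$\mathrm{st}(q_i)=A\beta,\qquad\beta=\beta'\beta_0$$
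for some $A$ and $\beta'$. By (4), $|\mu(A)|+|z_0|\le|c|\le\ell+|y|+|z_0|$. So $|\mu(A)|\le\tau+\ell$, and the choice of $\tau$ gives $|\mu(A)|\le\tau$.

*Step 3: the pair $K$ produced at $i$ is anchored, and*
$$K=(q_i,y_1z_1),\quad y_1\in Y,\quad z_1\in L(\beta),\quad\text{no proper suffix of }z_1\text{ is in }L(\beta).\tag{7}$$

Let $j^*=i+|\mu(A)|$. Then $\mathrm{st}(q_{j^*})=\beta$ and $c_{>j^*}=\mu(\beta)$. By Lemma 7(i), this word has no 3-shortening in $L(\beta)$.

If $j^*<e$, then (6) for $g=f_{j^*}$ shows that no proper suffix of $z$ is in $L(\beta)$. By Lemmas 4 and 9(a), both events in line 4 then have probability zero for $j=j^*$, so $j^*$ is acceptable. Consequently, there are only two cases.

- *Line 4 selects some $j\le j^*$.* Take $z_1=\mu(\beta)$, and let $y_1$ be the suffix of $\mu(A)$ with $c_{>j}=y_1z_1$. By Step 2, (7) holds. Since $K$ is cleared, Lemma 9(b) shows that $(A,y_1)$ is not exposed by $Q$, and hence not by $Q'$. Also $q_ic_{>j}\notin L$ by Lemma 7(i). So $K$ is anchored, with $q_i$ and $\lambda$ in the roles of $x$ and $f$.

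- *Line 4 selects nothing, and $j^*\ge e$.* Then $K=(q_i,z)$ is anchored by $x$ and $f_i$. The letters from $q_i$ to $q_e$ form a prefix of $\mu(A)$, and $q_ez\in L$. As $L(A)$ is prefix-free, $z$ has a suffix in $L(\beta)$. Let $z_1$ be the shortest one. It ends with a word of $L(\beta_0)$, which cannot be a proper suffix of $z_0$. Thus $z=y_1z_1$ for a prefix $y_1$ of $y$, and (7) holds.

By induction, all pairs produced in the phase are anchored.

*Step 4: $M(K)$ is close to a language determined by a type.* Let $X=\{u\mid uy_1\in L(A)\}$, and let $I(A,y_1)$ be the set of its prefix-minimal words. We show that
$$\mathrm{dist}(M(K),I(A,y_1))<\eta/4.\tag{8}$$

Suppose that a sub-word of $w$ lies in the symmetric difference, and take a shortest one, $u$. Since $X\subseteq\{v\mid q_ivy_1z_1\in L\}$, minimality forces $u\in M(K)$ and $u\notin X$. By (7), the $L(A)$-part of $uy_1z_1$ is then a proper prefix of $uy_1$.

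If $y_1=\lambda$, this contradicts $u\in M(K)$. Otherwise, write that part as $u'y'$, where $u'$ is a prefix of $u$ and $y'$ is a proper prefix of $y_1$. Then $q_iu'y'z_1\in L$, so $u'$ is a 1-bypass of $K$. Now (5), applied to the anchoring of $K$ found in Step 3, proves (8).

Finally, $M(\lambda,\lambda)=I(S_t,\lambda)$. An abort in line 5 would give $b+1$ languages with pairwise distances at least $\eta/2$. This is impossible by (8), because there are at most $b$ types. So the phase is not aborted, and the claim follows. □

**Theorem 12**　There is a deterministic learner, using only membership queries and occurrence queries, such that the following hold for every SDL, every distribution on $\Sigma^*$, and all allowed replies.

- Its only inputs are $\Sigma$ and $\varepsilon$.
- It outputs an SDG with error at most $\varepsilon$.
- Its cost is polynomial in $|P_t|$, $|\Sigma|$, $1/\varepsilon$ and $\ell$, where $\ell$ is any positive integer with $\Pr[|w|>\ell]<\varepsilon/4$.

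**Proof :** First suppose that $n\ge|P_t|$ and a bound $\ell$ on all lengths are given. By Lemmas 10 and 11, the number of phases and the total length of $Q$ are polynomial. Each test in lines 1, 4 and 5 examines polynomially many words. With Lemmas 6 and 7, this gives polynomial cost. Lemma 10 bounds the error.

If $n$ is unknown, try $n=1,2,4,\dots$. Abandon an attempt when Find fails or the polynomial cost bound is exceeded. The proof of Lemma 10 does not use $n\ge|P_t|$, so any output is accurate. An attempt with $n\ge|P_t|$ succeeds.

If no length bound is given, double $\ell'$ until the event $|w|>\ell'$ is reported rare at threshold $\varepsilon/2$. This happens with $\ell'\le2\ell$. Let all later tests replace longer words by $\lambda$, and learn with error $\varepsilon/2$. The error under $D$ is at most $\varepsilon$. □

We now return to random examples. We use the random thresholds of Impagliazzo et al. [5], and the local simulation of statistical queries as in Kasiviswanathan et al. [7].

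**Corollary 13**　Let $n\ge|P_t|$, a length bound $\ell$, and $\varepsilon,\delta,\rho,\alpha\in(0,1)$ be given. Under every distribution on words of length at most $\ell$, SDLs are PAC learnable with SDG hypotheses from random examples and membership queries, with both of the following properties.

- *Replicability.* Two runs with the same random bits of the learner and independent examples output the identical grammar with probability at least $1-\rho$.
- *Local privacy.* The holder of each example runs one test, using private access to the membership oracle, and sends one bit. Changing the example changes the probability of either bit by a factor of at most $\exp(\alpha)$.

The time is polynomial in $n,\ell,|\Sigma|,1/\varepsilon,1/\rho,1/\alpha$ and $\log(1/\delta)$.

**Proof :** Let $C$ bound the cost of Algorithm A, and put $\xi=\rho/(32C^2)$. For a query $(T,\theta)$, use fresh examples. Each holder sends $T(w)$, flipped with probability $1/(1+\exp(\alpha))$. By Hoeffding's inequality, polynomially many bits estimate $\Pr[T(w)=1]$ within $\xi$, except with probability $\min(\delta,\rho/4)/C$.

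The learner picks $\kappa$ uniformly among the points $5\theta/8+i\xi$ in $[5\theta/8,7\theta/8]$, and takes the reply to be frequent iff the estimate is at least $\kappa$. When the estimate is accurate, this reply is allowed.

Two runs with accurate estimates can first diverge only if $\kappa$ is within $\xi$ of the true probability. For each query, this has probability at most $12\xi/\theta\le3\rho/(8C)$. So the runs differ with probability at most $3\rho/8+\rho/2<\rho$. □

## 5 Limits of the setting

The next theorem adapts the standard parity arguments for statistical queries [3, 8]. Blum and Yang [4] studied the related difficulty of producing a positive word from such queries.

**Theorem 14**　In each of the following cases, a possibly randomized learner with membership queries and occurrence queries needs cost $2^{\Omega(k)}$ to reach error at most $1/4$ with probability at least $1/2$.

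- (a) Tests see only $w$ and whether $w\in L$. The targets are SDGs with $4k(k+2)$ rules, all having the same known occurring probability, which is at least $1/8$.
- (b) Tests are as in Definition 5. The targets are the sets $V\setminus\{0\}$, where $V$ is a $k$-dimensional subspace of $\mathbb F_2^{2k}$.

**Proof :** In each case we choose $L$ at random inside a finite set $X$. Let $D$ be the equal mixture of the uniform distributions on $L$ and on $X$, and write $E_L$ and $E_X$ for the two uniform averages. Let $C$ be the cost. For some $\nu=O(k2^{-k/2})$, we verify the following.

1. $|L|\le\nu|X|$, and each fixed word is in $L$ with probability at most $\nu$.
2. For each fixed $\psi:X\to\{0,1\}$, the expectation of $|E_L\psi-E_X\psi|$ is at most $\nu$.
3. For each test $T$ there are functions $\psi_1,\psi_0$, independent of $L$, such that $T(w)\ne\psi_1(w)$ has probability at most $C\nu$ for random $L$ and uniform $w\in L$. The same holds for $\psi_0$ and uniform $w\in X$.

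(a) A block is a word $ama'$ with $a,a'\in\{0,1,2,3\}$ and $m\in\{0,1\}^k$. Let $X$ be the set of words made of $k$ blocks. Choose $s_j\in\{0,1\}^k$ and $r_j\in\{0,1\}$ uniformly, and let $L$ require
$$a+\langle s_j,m\rangle+a'\equiv r_j\pmod 2$$
in the $j$-th block, for every $j$. A right-linear SDG which remembers the current parity has four rules at each position. Each rule has occurring probability $(1+2^{-k})/8$.

Property 1 holds with $2^{-k}$. For property 3, run the test with the label fixed to 1 or to 0.

For property 2, let $\chi_j$ be $1$ if the $j$-th congruence holds and $-1$ otherwise. Then
$$E_L\psi-E_X\psi=\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}E_X\Bigl[\psi\prod_{j\in I}\chi_j\Bigr].$$
For fixed $I$ and fixed $r_j$, the $2^{k|I|}$ choices of $(s_j)_{j\in I}$ give orthonormal products. By Bessel's inequality, the term for $I$ has expected absolute value at most $2^{-k|I|/2}$. These bounds sum to $(1+2^{-k/2})^k-1=O(k2^{-k/2})$.

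(b) Let $X=\mathbb F_2^{2k}\setminus\{0\}$ and choose $V$ uniformly. For distinct $v,v'\in X$,
$$\Pr[v'\in L\mid v\in L]=\frac{2^k-2}{2^{2k}-2}\le\Pr[v'\in L]\le2^{-k}.$$
This gives property 1. It also bounds the variance of $E_L\psi$ by $1/(2^k-1)$, which gives property 2.

For property 3, let $\psi_1(w)$ and $\psi_0(w)$ be the results of $T(w)$ with the oracles $\{w\}$ and $\emptyset$. The real run differs only if one of at most $C$ words answered negatively belongs to $L$.

We finish both cases together. Put $\pi(T)=(E_X\psi_1+E_X\psi_0)/2$. Its expected distance from $\Pr[T(w)=1]$ is at most $2C\nu$. Consider the replies which say "no" to every membership query of the learner, and "frequent" iff $\pi(T)\ge3\theta/4$. They do not depend on $L$. The teacher uses them as long as they are allowed.

Fix the learner's random bits. Since $\theta\ge1/C$, Markov's inequality shows that all these replies are allowed, except with probability $O(C^3\nu)$. They lead to a hypothesis independent of $L$. If $H$ is its indicator function, its error is at least $(1-E_LH+E_XH-\nu)/2$. By property 2, this is at most $1/4$ with probability $O(\nu)$. Success with probability $1/2$ therefore requires $C^3\nu=\Omega(1)$. □

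The distributions in (a) satisfy continuous occurrence, since every rule attains the minimum. Thus neither that condition nor knowledge of the minimum can replace membership queries inside tests.

The targets in (b) are identified by $k+1$ equivalence queries, by taking spans of counterexamples. Under the distributions above they are also recovered exactly, and hence replicably, from polynomially many examples with high probability. So neither kind of learnability implies learnability from occurrence queries.

## 6 Conclusions

We have shown that SDLs are polynomial time learnable by SDG hypotheses from membership queries and rough occurring probabilities. No example, representative sample or restriction on the distribution is needed. This yields a learner which is both replicable and locally private.

The degree of our polynomial is large, and each test may ask polynomially many membership queries. Theorem 14(a) shows that the label of the example alone is not enough. We leave open whether a constant number of membership queries per test suffices.

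## References

[1] D. Angluin. Learning regular sets from queries and counterexamples. *Inf. & Comp.* 75:87–106, 1987.

[2] C. Bastien, J. Czyzowicz, W. Fraczak and W. Rytter. Prime normal form and equivalence of simple grammars. *Proc. CIAA 2005*, LNCS 3845.

[3] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Proc. STOC*, 1994.

[4] A. Blum and K. Yang. On statistical query sampling and NMR quantum computing. arXiv:quant-ph/0307071, 2003.

[5] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *Proc. STOC*, 2022. arXiv:2201.08430.

[6] H. Ishizaka. Polynomial time learnability of simple deterministic languages. *Machine Learning* 5:151–164, 1990.

[7] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? *SIAM J. Comput.* 40:793–826, 2011.

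[8] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM* 45:983–1006, 1998.

[9] A. J. Korenjak and J. E. Hopcroft. Simple deterministic languages. *Proc. IEEE 7th Annu. Symp. on Switching and Automata Theory*, 36–46, 1966.

[10] Y. Tajima and G. Kikui. An example distribution for probabilistic query learning of simple deterministic languages. *Proc. ICGI*, PMLR 34:182–192, 2014.

[11] Y. Tajima and Y. Kotani. A restricted sample distribution of simple deterministic languages and its learnability. *IPSJ SIG Technical Report* 2005-MPS-55(11), 2005.

[12] Y. Tajima, E. Tomita, M. Wakatsuki and M. Terada. Polynomial time learning of simple deterministic languages via queries and a representative sample. *Theoretical Computer Science* 329:203–221, 2004.

[13] L. G. Valiant. A theory of the learnable. *Comm. of the ACM* 27:1134–1142, 1984.
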